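\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\tr}{^\intercal}
\newcommand{\D}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nint}{\operatorname{nint}}
\newcommand{\poly}{\operatorname{poly}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lagrangian Reformulation of Sparse Binary Programs:\\
A Square-Root Law for Box-Constrained Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many specialized solvers accept only a quadratic objective, over binary variables or over a box, so constraints must be moved into the objective by a penalty. For a binary program with $n$ variables and $m$ linear inequalities, the usual exact penalties have size at least proportional to $m$. We show that over a box, roughly the square root suffices. If each inequality has at most $w$ variables and $L$-bit integer data, one can construct in polynomial time an exact quadratic penalty with $(n+\sqrt m)\poly(w,L,\log nm)$ variables and terms, each variable coupled to at most five others. The price is a Lagrange multiplier with about $\sqrt m$ bits.

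We prove unconditional worst-case lower bounds for all quadratic penalties that do not depend on the objective. For covering constraints on a fixed number $k$ of variables, with $n\le m\le n^{k-\epsilon}$, our number of terms is optimal within a factor $O(\log n)$, and our trade-off between terms and multiplier bits is optimal within a factor $O(\log^2 n)$. Penalties over binary variables need $\Theta(m)$ terms, whatever their coefficients. If only variables are counted and $k\ge3$ is fixed, any number of constraints on $k$ variables each can be penalized over a box with $O(n^{k/3}\log n)$ variables. This is optimal up to the logarithm, while binary penalties need $\Omega(n^{k/2}/\sqrt{\log n})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A specialized solver dictates the form of the problems given to it. Ising machines and quantum annealers take quadratic unconstrained binary optimization (QUBO) problems~\cite{lucas}. Box-constrained quadratic programming codes, and quantum Hamiltonian descent~\cite{qhd}, work with continuous variables in a box. In both cases, the remaining constraints have to be dualized. Quintero, Vera and Zuluaga~\cite{qvz}, extending a result of Lasserre~\cite{lasserre}, characterize when this yields an equivalent problem. Their work draws attention to two costs of such a \emph{Lagrangian reformulation}: the multiplier that it needs, and the variables that it adds.

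Their set packing example shows what is at stake. Adding one slack variable per inequality gives a QUBO with $n+m$ variables, whereas a nonlinear description of the constraints gives one with $n$. This saving is special to pairwise conflicts. Already $x_1+x_2+x_3\ge1$ needs an auxiliary variable, since a quadratic that vanishes at seven vertices of the $3$-cube vanishes at the eighth. It is therefore natural to expect that, in general, $m$ inequalities must be paid for one at a time.

We show that this expectation is wrong for box-constrained solvers. Specifically, let $F\subseteq\{0,1\}^n$ be nonempty, for instance $F=\{x\in\{0,1\}^n:Ax\le b\}$, and consider
\begin{equation}\tag{P}\label{P}
\min\{f(x):x\in F\}.
\end{equation}
Let $\D$ be $\{0,1\}^N$ or $[0,1]^N$. A \emph{penalty} for $F$ is a real quadratic polynomial $h(x,s)$ that is nonnegative on $\D$ and whose zeros in $\D$ project exactly onto $F$. We call it a \emph{binary} or a \emph{box} penalty according to $\D$. It defines the Lagrangian relaxation
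\begin{equation}\tag{$D_y$}\label{Dy}
\min\{f(x)+y\,h(x,s):(x,s)\in\D\}.
\end{equation}
As in~\cite{qvz}, the function $h$ does not depend on $f$. We measure $h$ by its number $N$ of variables, $x$ included, by its number of \emph{terms} (nonconstant monomials), and by the multiplier $y$ needed to make~\eqref{Dy} equivalent to~\eqref{P}. Its \emph{connectivity} is the largest number of other variables with which one variable shares a term. On a device of bounded connectivity, the number of variables is at least proportional to the number of terms.

Our main result, Theorem~\ref{thm:sqrt}, concerns $m$ arbitrary inequalities with at most $w$ variables each and $L$-bit integer data. It constructs a box penalty of connectivity at most five with
\[
(n+\sqrt m)\cdot\poly(w,L,\log nm)
\]
variables and terms, which is exact for every Lipschitz objective. In particular, for bounded $w$ and $L$, any $n^2$ inequalities fit into $O(n\log^{3/2}n)$ variables and terms. Theorem~\ref{thm:cube} counts only variables. For fixed $k\ge3$, it handles any number of constraints on $k$ variables each with $O(n^{k/3}\log n)$ variables.

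Theorems~\ref{thm:count} and~\ref{thm:cover} show that both exponents are optimal, and that neither can be attained with binary variables. Table~\ref{tab} summarizes the outcome. Its second row relates the two costs above. Over a box, bits of the multiplier can be exchanged for terms, at the rate $(\text{terms})\times(\text{bits})\approx m$, until about $n+\sqrt m$ terms remain. Over binary variables there is no such exchange. The same row shows that the exponentially large multipliers in Theorem~\ref{thm:sqrt} cannot be avoided.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & binary penalties & box penalties\\
\midrule
terms & $\Theta(m)$ & $\tilde\Theta(n+\sqrt m)$\\
terms, with a $\beta$-bit multiplier & $\Theta(m)$ & $\tilde\Theta(n+\sqrt m+m/\beta)$\\
variables & $\Omega(n^{k/2}/\sqrt{\log n})$ & $\tilde\Theta(n^{k/3})$\\
\bottomrule
\end{tabular}
\caption{Worst-case size for covering constraints on $k$ variables each, with $k$ fixed. The first two rows assume $n\le m\le n^{k-\epsilon}$, and the second assumes $\beta\ge C\log^2n$. The third assumes $k\ge3$ and allows any $m$. The tilde hides powers of $\log n$.}
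\label{tab}
\end{table}

These results connect two lines of work. The first studies compact formulations. Linear equations in bounded integer variables can be aggregated into one~\cite{bradley,poirion}, but inequalities generally cannot~\cite{chvatal}, and turning them into equations brings back the slack variables. Substituting new variables for products~\cite{rosenberg} handles constraints on $k$ variables with $O(n^{\lceil k/2\rceil})$ auxiliary variables. Anthony, Boros, Crama and Gruber~\cite{abcg} prove that quadratizing a real polynomial of degree $k$ can require $\Omega(n^{k/2})$ binary auxiliary variables. Much smaller formulations exist for structured constraints, such as symmetric ones~\cite{bcr} and permutations~\cite{friedl}. Other methods avoid slack variables by giving up exactness~\cite{unbalanced} or the quadratic form~\cite{mochida}. For unstructured systems, the exact constructions known to us use $\Omega(m)$ terms and $\Omega(\min\{m,n^{k/2}\})$ variables in the worst case.

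The second line packs many computations into one. Our construction is inspired by the square-root Merlin--Arthur protocols of Aaronson and Wigderson~\cite{aw} and Williams~\cite{williams}, where a short message is checked at a random point. Here the check is a single exact equation between large integers, each held in one continuous variable. Chinese remainder packing has been combined with permutation networks in cryptography~\cite{ghs}, and linearizing the product of a bit and a continuous quantity goes back to Glover~\cite{glover}. The additional difficulty in our setting is that these gadgets cannot multiply two packed numbers. We arrange the computation so that a packed number is only ever multiplied by a constant or by one bit. Our lower bounds are counting arguments, in the spirit of Rothvo{\ss}'s bound for extended formulations~\cite{rothvoss}.

Section~\ref{sec:prelim} collects the basic tools. Section~\ref{sec:size} proves the two constructions and the counting bounds. Section~\ref{sec:apps} applies them to covering problems, mixed-integer linear formulations, and polynomial objectives. Section~\ref{sec:final} discusses limitations and an open question.

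\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base two. Distances and Lipschitz constants refer to the $\ell_1$ norm. We write $\nint(x)$ for coordinatewise rounding, with ties rounded down, and $[z]=\sum_{i\ge0}2^iz_i$ for the number with binary digits $z$.

The size of a multiplier is meaningful only after fixing a scale. We therefore scale every penalty so that the absolute values of its coefficients sum to at most one, and put
\[
\bar y(h)=\inf\{y\ge0:\ y\,h(x,s)\ge\dist(x,F)\text{ for all }(x,s)\in\D\}.
\]
The next lemma, a form of the classical exact penalty principle~\cite[Prop.~2.4.3]{clarke}, identifies $\bar y(h)$ as the multiplier needed for a Lagrangian reformulation.

\begin{lemma}
\label{lem:exact}
Let $h$ be a penalty for $F$ with $\bar y(h)<\infty$, let $f$ be $\Lambda$-Lipschitz on $[0,1]^n$, and let $y>\Lambda\bar y(h)$. Then~\eqref{P} and~\eqref{Dy} have the same value, and the optimal solutions of~\eqref{Dy} project onto those of~\eqref{P}. Conversely, if for some $y\ge0$ the two values agree for all $1$-Lipschitz $f$, then $y\ge\bar y(h)$.
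\end{lemma}

\begin{proof}
If $h(x,s)>0$ and $x'$ is a point of $F$ nearest to $x$, then
\[
f(x')\le f(x)+\Lambda\bar y(h)h(x,s)<f(x)+yh(x,s).
\]
Hence every minimizer of~\eqref{Dy} is a zero of $h$, and the zeros project onto $F$. For the converse, take $f=-\dist(\cdot,F)$.
\end{proof}

We also use the known fact that an inequality on the cube is a short disjunction of equations~\cite{hp,nvv}.

\begin{lemma}
\label{lem:product}
Let $w\ge1$ and $a(x)=c_0+\sum_{i=1}^wc_ix_i$, with integers $|c_i|<2^L$. Put $a_l(x)=\lfloor c_0/2^l\rfloor+\sum_i\lfloor c_i/2^l\rfloor x_i$. For binary $x$,
\[
a(x)\ge0\iff\prod_{l=0}^{L}\prod_{v=0}^{w-1}\bigl(a_l(x)-v\bigr)=0.
\]
\end{lemma}

\begin{proof}
At a binary point, $0\le a_l-2a_{l+1}\le w+1$ and $a_L\le0$. If the product vanishes, some $a_l$ is nonnegative, and $a_0\ge2^la_l\ge0$. Conversely, suppose that $a_0\ge0$, and take the largest $l\le L$ with $a_l\ge0$. If $l=L$, then $a_l=0$. Otherwise $a_{l+1}\le-1$, and so $a_l\le w-1$.
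\end{proof}

Our penalties come from a restricted kind of circuit. A \emph{switching circuit} is an acyclic network with a list of input bits and one source node, whose value is $1$. Every other node is either
\begin{itemize}
\item a \emph{sum} $v=\sum_ic_iu_i$ of one or more distinct earlier nodes, with integer coefficients, or
\item a \emph{switch} $v=\xi u$, where $u$ is an earlier node and $\xi$ is an input bit.
\end{itemize}
The arcs are called \emph{wires}, and the \emph{depth} is the length of a longest path. The circuit is \emph{positive} if all coefficients are positive. Two circuits have the same \emph{shape} if they differ only in their coefficients, which may be zero.

\begin{lemma}
\label{lem:circuit}
Consider a positive switching circuit with input bits $(x,\sigma)$ and two marked nodes $G^+,G^-$. Suppose that
\[
F=\{x\in\{0,1\}^n:\ G^+(x,\sigma)=G^-(x,\sigma)\text{ for some binary }\sigma\}
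\]
is nonempty. Let $S$ count nodes and bits, let $E$ count wires and bits, and let $M$ be the larger of $G^+,G^-$ when all bits equal one. Then one can construct in polynomial time
\begin{enumerate}
\item[(i)] a box penalty for $F$ with $O(S)$ variables, and
\item[(ii)] a box penalty for $F$ of connectivity at most five with $O(E)$ variables and terms.
\end{enumerate}
Both satisfy $\log\bar y(h)=O(\log(2EM))$.
\end{lemma}

\begin{proof}
Statement (i). Let $M(v)\ge1$ be the value of node $v$ when all bits equal one. On every input, the value of $v$ lies in $[0,M(v)]$. Introduce a variable in $[0,1]$ for each bit, a variable $\hat v\in[0,1]$ representing $v/M(v)$ for each node, and a further variable $v'\in[0,1]$ for each switch. For the source, $\hat v$ is the constant $1$. Let $h_0$ be the sum of the following $S$ expressions:
\begin{equation}
\label{eq:summands}
\begin{aligned}
&\xi(1-\xi) &&\text{for each bit }\xi,\\
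&\Bigl(\hat v-\sum_i\frac{c_iM(u_i)}{M(v)}\,\hat u_i\Bigr)^2 &&\text{for each sum }v=\sum_ic_iu_i,\\
&(\hat u-\hat v-v')^2+(1-\xi)\hat v+\xi v' &&\text{for each switch }v=\xi u,\\
&\bigl(M(G^+)\hat G^+-M(G^-)\hat G^-\bigr)^2/M^2.
\end{aligned}
\end{equation}
Each is nonnegative on the box, and the absolute values of its coefficients sum to at most $12$. We claim that, with $\delta=(7SM)^{-2}$,
\begin{enumerate}
\item[(a)] every $x\in F$ extends to a zero of $h_0$;
\item[(b)] $h_0\ge\sum_ix_i(1-x_i)$ on the box;
\item[(c)] $h_0\ge\delta$ at every point of the box with $\nint(x)\notin F$.
\end{enumerate}
For (a), use the scaled node values and $v'=\hat u-\hat v$. Property (b) is immediate.

For (c), we may assume that $h_0=\eta^2$ with $0\le\eta\le1$. Round all bit variables, and let $e(v)$ be the distance from $\hat v$ to the scaled value of $v$ at the rounded bits. The weights $c_iM(u_i)/M(v)$ of a sum add up to one, so $e(v)\le\eta+\max_ie(u_i)$. At a switch whose bit rounds to $0$, we have $e(v)=\hat v\le2\eta^2$. At a switch whose bit rounds to $1$, we have $v'\le2\eta^2$, and so $e(v)\le e(u)+3\eta$. Thus $e(v)\le3S\eta$ for all $v$. Since $\nint(x)\notin F$, the integers $G^+$ and $G^-$ differ at the rounded bits. The last expression in~\eqref{eq:summands} then gives $1/M\le\eta+6S\eta\le7S\eta$, which proves~(c).

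If $\nint(x)\in F$, then $\dist(x,F)\le2h_0$ by (b). Otherwise $\dist(x,F)\le n\le(n/\delta)h_0$ by (c). Together with (a), this shows that $h=h_0/(12S)$ is a box penalty with the stated bound on $\bar y(h)$.

Statement (ii). Replace each sum by a chain of partial sums with at most two inputs. Now $S=O(E)$, and each expression in~\eqref{eq:summands} has at most four variables. Give each expression its own copies of its variables, the copy in $x_i(1-x_i)$ being $x_i$ itself. Arrange the copies of each variable in a path, and add the squared difference of each consecutive pair. The resulting polynomial $h_1$ has $O(E)$ variables and terms, has connectivity at most five, and satisfies (a) and (b).

If $h_1=\eta^2\le1$, any two copies of a variable differ by at most $S\eta$. Replace all copies of each variable by one of them, keeping $x$. Each expression changes by at most $24S\eta$, so we obtain a point with $h_0\le25S^2\eta$. Hence $h_1$ satisfies (c) with $(\delta/(25S^2))^2$ in place of $\delta$, and we conclude as before.
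\end{proof}

\section{Characterizing the size of the reformulation}
\label{sec:size}

Both constructions proceed in two steps. We divide the constraints into classes that are checked by circuits of a common shape, and we merge these circuits into one. We begin with the merging step.

\subsection{Merging circuits}

\begin{example}
\label{ex:crt}
The constraints $x_1+x_2+x_3\le2$ and $x_4+x_5+x_6\le2$ say that $x_1x_2x_3=0$ and $x_4x_5x_6=0$. The product
\[
G(x)=(3x_1+4x_4)(3x_2+4x_5)(3x_3+4x_6)
\]
is congruent to $x_1x_2x_3$ modulo $2$ and to $x_4x_5x_6$ modulo $3$. Thus both constraints hold if and only if $G(x)=6[\sigma]$ for some binary vector $\sigma$.
\end{example}

Nothing is saved in Example~\ref{ex:crt}, because the quotient $\sigma$ has to be written out. The saving appears when many such products are added before divisibility is tested, since they then share one quotient.

\begin{proposition}[Merging]
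\label{prop:merge}
Let $g_1,\dots,g_K:\{0,1\}^n\to\{0,\dots,2^\lambda-1\}$ be computed by switching circuits of a common shape, with $S$ nodes, $E$ wires and depth $d\ge1$, where $2^\lambda\ge nKS$. Let
\[
\Gamma=\{(x,z_1,\dots,z_K)\in\{0,1\}^{n+K\lambda}:\ [z_c]=g_c(x)\text{ for all }c\}.
\]
Then $\Gamma$ has a box penalty with $O(n+S+dK\lambda)$ variables, and one of connectivity at most five with $O(n+E+dK\lambda)$ variables and terms. Both satisfy $\log\bar y(h)=O(dK\lambda)$, and can be constructed in time polynomial in $\lambda$ and the size of the circuits. The same holds for the set of common zeros of $g_1,\dots,g_K$, if it is nonempty.
\end{proposition}

\begin{proof}
Let $p_c$ be the least power of the $c$-th prime that is at least $2^\lambda$, and let $P=p_1\cdots p_K$. The $K$-th prime is $O(K^2)$, so $\log P=O(K\lambda)$.

Form a new circuit of the common shape. On each wire entering a sum, use the integer in $\{1,\dots,P\}$ that, for every $c$, is congruent modulo $p_c$ to the coefficient in the $c$-th circuit. This circuit is positive. By induction over the nodes, its output $G$ satisfies
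\[
G(x)\equiv g_c(x)\pmod{p_c}\quad\text{for all }c,\qquad 0\le G(x)\le(SP)^d.
\]
Choose $e_c\in\{1,\dots,P\}$ congruent to $-1$ modulo $p_c$ and to $0$ modulo the other moduli. Put
\[
G^+=G(x)+\sum_{c=1}^Ke_c[z_c],\qquad G^-=P[\sigma],
\]
where $\sigma$ has $O(dK\lambda)$ bits, enough to represent the largest value of $G^+$. This adds two sums and one switch from the source per new bit.

Some $\sigma$ gives $G^+=G^-$ if and only if $P$ divides $G^+$, that is, if and only if $g_c(x)\equiv[z_c]\pmod{p_c}$ for all $c$. Both sides lie in $\{0,\dots,p_c-1\}$, so these congruences are equalities. Now apply Lemma~\ref{lem:circuit}, with $(x,z)$ in the role of $x$ and $\log M=O(dK\lambda)$. For the set of common zeros, omit the bits $z_c$.
\end{proof}

The shape is paid for once, rather than $K$ times. This is where continuous variables are essential, since a single variable holds the value of a node in all $K$ circuits.

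\subsection{The square-root law}

The obstacle to using Proposition~\ref{prop:merge} is that a switch must read the same bit in every circuit, while different classes of constraints combine the variables in unrelated ways. We keep the switches fixed, and let the coefficients route each partial product to the switch that it needs.

We use the Bene\v{s} network~\cite{benes,waksman} in the following form. For $R=2^r\ge2$, there are fixed perfect matchings $\mathcal M_1,\dots,\mathcal M_{2r-1}$ of $\{1,\dots,R\}$ such that every permutation is a product $\pi_{2r-1}\cdots\pi_1$, where $\pi_i$ swaps some of the pairs in $\mathcal M_i$. The factors can be found in polynomial time. Each $\pi_i$ is applied to a vector by $R$ two-input sums with coefficients $(1,0)$ or $(0,1)$. Hence all $R\times R$ permutation matrices can be applied by circuits of one shape, with $O(R\log R)$ nodes and wires and depth $O(\log R)$.

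In this subsection, $\rho=\log(2nm)$.

\begin{lemma}[Routing]
\label{lem:route}
For $j=1,\dots,m$, let $\phi_j=\ell_{j1}\cdots\ell_{jD}$ be a product of $D\ge1$ integer affine functions of the variables in a nonempty set $V_j$, where $|V_j|\le w\le n$. Let $\alpha\in\{1,\dots,m\}$. One can partition $\{1,\dots,m\}$ into at most $w\alpha$ classes $J_c$ so that the functions $\sum_{j\in J_c}\phi_j$ are computed by switching circuits of a common shape, with
\[
O\bigl(Dw\rho\,(n+wm/\alpha)\bigr)\text{ nodes and wires, and depth }O(D\rho).
\]
The construction takes polynomial time.
\end{lemma}

\begin{proof}
If $x_i$ belongs to $m_i$ of the sets $V_j$, create $\lceil m_i/\alpha\rceil$ \emph{ports} labeled $x_i$. Distribute its occurrences among these ports, at most $\alpha$ to each. There are at most $n+wm/\alpha$ ports. Add unused ports, labeled $x_1$, until their number $R\ge2$ is a power of two. Then $R\le2(n+wm/\alpha)$ and $\log R=O(\rho)$. Let $X(x)$ be the $R\times R$ diagonal matrix of port labels.

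Each index $j$ uses $|V_j|$ distinct ports, which we put in some order. It shares a port with at most $w(\alpha-1)$ other indices. Greedy coloring therefore gives at most $w\alpha$ classes $J_c$, within each of which no port is used twice.

Fix a class $c$. For $t=1,\dots,w$, let $\Pi_{ct}$ be the permutation matrix that exchanges the first and the $t$-th port of every $j\in J_c$ with $|V_j|\ge t$. The matrix $\Pi_{ct}X(x)\Pi_{ct}$ is diagonal, and its entry at the first port of such a $j$ is the $t$-th variable of $V_j$.

For $l=1,\dots,D$, let $\Lambda_{clt}$ be the diagonal matrix whose entry at the first port of each $j\in J_c$ is the coefficient of that variable in $\ell_{jl}$, or zero if $|V_j|<t$. Its other entries are zero. Define $\Lambda_{cl0}$ in the same way from the constant terms. Then
\[
B_{cl}(x)=\Lambda_{cl0}+\sum_{t=1}^w\Lambda_{clt}\,\Pi_{ct}\,X(x)\,\Pi_{ct}
\]
is diagonal, with entry $\ell_{jl}(x)$ at the first port of each $j\in J_c$ and zero elsewhere. Consequently,
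\begin{equation}
\label{eq:class}
\sum_{j\in J_c}\phi_j(x)=\mathbf 1\tr B_{cD}(x)\cdots B_{c1}(x)\,\mathbf 1 .
\end{equation}

Evaluate~\eqref{eq:class} from right to left. Applying $B_{cl}(x)$ to a vector takes $2w$ Bene\v{s} networks, $wR$ switches, and $R$ sums with $w+1$ inputs each. This is $O(wR\rho)$ nodes and wires, in depth $O(\rho)$. The switches come from $X(x)$, which does not depend on $c$. Thus only the coefficients depend on the class.
\end{proof}

\begin{theorem}[Square-root law]
\label{thm:sqrt}
There is a polynomial $\mu=\mu(w,L)$ with the following property. Let $F=\{x\in\{0,1\}^n:Ax\le b\}$ be nonempty, where $A$ has $m$ rows with at most $w$ nonzero entries each, and all data are integers of absolute value less than $2^L$. For every $\alpha\in\{1,\dots,m\}$, one can construct in polynomial time a box penalty $h$ for $F$, of connectivity at most five, with
\[
\text{at most }\ \mu\rho\Bigl(n+\frac m\alpha+\alpha\rho\Bigr)\ \text{ variables and terms,}\qquad \log\bar y(h)\le\mu\alpha\rho^2 .
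\]
In particular, $O\bigl(\mu\rho\,(n+\sqrt{m\rho})\bigr)$ variables and terms suffice.
\end{theorem}

\begin{proof}
We may assume that $1\le w\le n$. In this proof, $O(\cdot)$ hides factors polynomial in $w$ and $L$.

Let $\phi_j$ be the square of the product that Lemma~\ref{lem:product} associates with $b_j-(Ax)_j\ge0$. It is nonnegative, and vanishes at a binary point exactly when the $j$-th inequality holds. It has $D=2w(L+1)$ affine factors, each of absolute value at most $3w2^L$ on the cube.

Lemma~\ref{lem:route} gives $K=O(\alpha)$ nonnegative class sums whose common zeros form $F$. Their common shape has $S,E=O(\rho(n+m/\alpha))$ and $d=O(\rho)$. Each class sum is at most $m(3w2^L)^D$, so Proposition~\ref{prop:merge} applies with $\lambda=O(\rho)$. Since $dK\lambda=O(\alpha\rho^2)$, the displayed bounds follow. For the last statement, take $\alpha=\lceil\sqrt{m/\rho}\,\rceil$ and note that $\rho=O(n+\sqrt m)$.
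\end{proof}

An arbitrary constraint on $k$ binary variables is a conjunction of at most $2^k$ clauses, and a clause is a linear inequality. For fixed $k$, Theorem~\ref{thm:sqrt} therefore covers nonlinear constraints as well.

\subsection{The cube-root law}

If connectivity is unrestricted, a circuit with $O(K)$ nodes can hold a full $K\times K$ matrix of coefficients. Merging $K$ such circuits gives room for $K^3$ constraints. The next lemma organizes all products of $k$ literals in this way. A \emph{literal} is a function $x_i$ or $1-x_i$.

\begin{lemma}
\label{lem:dense}
Fix $k\ge3$, and let $\phi$ be a nonnegative integer combination of products of $k$ literals. One can write $\phi$, in polynomial time, as a sum of $K=O(n^{k/3})$ functions that are nonnegative on the cube and are computed by switching circuits of a common shape, with $O(K)$ nodes and depth at most $3k$.
\end{lemma}

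\begin{proof}
Let $q=\lceil(2n)^{1/3}\rceil$ and $K=q^k$. List the literals as $\ell_0,\dots,\ell_{q^3-1}$, with repetitions if needed, and write
\[
\phi=\sum_{I=(i_1,\dots,i_k)}t_I\,\ell_{i_1}\cdots\ell_{i_k},\qquad t_I\in\mathbb Z_{\ge0}.
\]
Expand each index into three digits in base $q$, so that $I$ becomes a string of $3k$ digits. Cut this string after the index $i_\kappa$, where $\kappa=\lfloor k/2\rfloor$. Each side has at least $k$ digits. Call the $k$ digits just before the cut, and the $k$ digits just after it, \emph{free}. For each of the $K$ values $c$ of the other $k$ digits, let $g_c$ be the part of $\phi$ formed by the strings that agree with $c$.

Fix $c$, and put $W_l=q^{\max\{0,\,k-3|l-\kappa|\}}$ for $0\le l\le k$. For $l\le\kappa$, let $U_l(x)$ be the vector of products $\ell_{i_1}\cdots\ell_{i_l}$ over the prefixes that agree with $c$. For $l\ge\kappa$, let $V_l(x)$ be the vector of products $\ell_{i_{l+1}}\cdots\ell_{i_k}$ over the suffixes that agree with $c$. Counting free digits shows that these vectors have $W_l$ entries. We have $U_0=V_k=1$, and $g_c=V_\kappa\tr Q_cU_\kappa$ for an integer matrix $Q_c$.

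Every entry of $U_l$ is a literal times an entry of $U_{l-1}$, and every entry of $V_{l-1}$ is a literal times an entry of $V_l$. Absorbing $Q_c$ into an adjacent factor, we obtain
\[
g_c(x)=B_{ck}(x)\cdots B_{c1}(x),
\]
where $B_{cl}(x)$ is a $W_l\times W_{l-1}$ matrix of integer affine functions.

Any such matrix $B^0+\sum_ix_iB^i$ can be applied to a vector $u$ in two ways. One can form all the vectors $x_iu$ and then take sums. Or one can form all the vectors $B^iu$, switch them by $x_i$, and then take sums. Each way has a shape that depends only on the dimensions, and depth at most three. The cheaper one uses at most $2n\min\{W_{l-1},W_l\}+W_l$ nodes. Since $W_l\le q^{k-3}$ for $l\ne\kappa$ and $2n\le q^3$, this is at most $2K$.
\end{proof}

\begin{theorem}[Cube-root law]
\label{thm:cube}
Fix $k\ge3$. Let $F\subseteq\{0,1\}^n$ be nonempty and defined by any number of constraints, each given by a truth table on at most $k$ variables. One can construct in polynomial time a box penalty $h$ for $F$ with $O(n^{k/3}\log n)$ variables and $\log\bar y(h)=O(n^{k/3}\log n)$.
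\end{theorem}

\begin{proof}
The indicator of a forbidden partial assignment is a product of $k$ literals, possibly repeated. Let $\phi$ be the sum of the distinct indicators. Its zero set on the cube is $F$, and $\phi\le(2n)^k$. Apply Lemma~\ref{lem:dense}, and then Proposition~\ref{prop:merge} with $S=O(K)$, $d\le3k$ and $\lambda=O(\log n)$.
\end{proof}

\begin{example}
A satisfiable 3-SAT formula on $n$ variables may have $\Theta(n^3)$ clauses. One slack per clause gives $\Theta(n^3)$ variables, and substituting all products of pairs gives $\Theta(n^2)$. By Theorem~\ref{thm:cube}, a box penalty with $O(n\log n)$ variables describes exactly the same satisfying assignments.
\end{example}

\subsection{Lower bounds}

Our constructions store information in long coefficients. The next theorem limits how far this can go, even with arbitrary real coefficients. In effect, a coefficient carries $O(N)$ bits in a box penalty, and only $O(\log N)$ bits in a binary one.

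We use Warren's bound~\cite{warren}, in the form given in~\cite{alon}: if $Q\ge t$, then $Q$ real polynomials of degree at most $d$ in $t$ variables realize at most $(8edQ/t)^t$ sign vectors in $\{-,0,+\}^Q$. The proof of statement (i) is the standard volume argument for $0/1$ polytopes; see~\cite{fkr}.

\begin{theorem}
\label{thm:count}
Let $N\ge2$, $T\ge1$ and $Y\ge2$. Let $\cF$ be a family of nonempty subsets of $\{0,1\}^n$, each of which has a penalty with at most $N$ variables and at most $T$ terms.
\begin{enumerate}
\item[(i)] If these are binary penalties, then $\log|\cF|=O(T\log N)$.
\item[(ii)] If these are box penalties, then $\log|\cF|=O(TN)$.
\item[(iii)] If these are box penalties with $\bar y(h)\le Y$, then $\log|\cF|=O(T\log(NY))$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that there are exactly $N$ variables and that $T<(N+1)^2$. There are at most $(N+1)^{2T}$ choices for the set of monomials. This factor is within all three bounds, so we fix that set.

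Statement (i). On binary points, the monomials reduce to $t\le T$ distinct nonconstant multilinear monomials. Together with $1$, these are linearly independent functions. Their vectors of values therefore span a full-dimensional $0/1$ polytope in $\mathbb R^t$. The zeros of a binary penalty are the points mapped into a face of this polytope, so it suffices to count faces.

Triangulate the polytope using only its vertices. Each full-dimensional simplex has volume at least $1/t!$, so there are at most $t!$ of them. Each face of the polytope is determined by its affine hull, which is the affine hull of a face of one of these simplices. Hence there are at most $2^{t+1}t!=2^{O(T\log N)}$ faces.

Statement (ii). A binary point $x$ lies in $F$ if and only if $\min_sh(x,s)\le0$. Choose a minimizer $s$ with as many coordinates in $\{0,1\}$ as possible, and let $J$ index its other coordinates. The gradient with respect to $s_J$ vanishes. The Hessian with respect to $s_J$ is nonsingular: otherwise $h$ would be constant along a kernel direction, which we could follow until one more coordinate reached a bound.

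Now consider any pattern in $\{0,1\}^n\times\{0,1,*\}^{N-n}$, and let $J$ be its starred positions. Let $\Delta$ be the determinant of the Hessian with respect to $s_J$, with $\Delta=1$ if $J$ is empty. If $\Delta\ne0$, Cramer's rule gives the unique stationary point with the prescribed coordinates as $s_i=\Delta_i/\Delta$ for $i\in J$. Here $\Delta$ and the $\Delta_i$ are polynomials of degree at most $N$ in the coefficients of $h$. The value of $h$ at this point is $H/\Delta^2$, where $H$ is a polynomial of degree at most $2N+1$. By the previous paragraph, $x\in F$ if and only if some pattern beginning with $x$ satisfies
\[
\Delta\ne0,\qquad H\le0,\qquad \Delta\Delta_i\ge0\ \text{ and }\ \Delta(\Delta-\Delta_i)\ge0\quad(i\in J).
\]
Thus $F$ is determined by the signs of at most $3^N(2N+2)$ polynomials, of degree at most $2N+1$, in at most $T+1$ coefficients. Warren's bound gives $2^{O(TN)}$ possibilities.

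Statement (iii). If $x$ is binary and not in $F$, then $h(x,s)\ge1/Y$ for all $s$. Round each coefficient toward zero to a multiple of $1/(3Y(T+1))$. The result $h'$ differs from $h$ by at most $1/(3Y)$ on the box, so
\[
F=\{x\in\{0,1\}^n:\ \min_sh'(x,s)\le1/(3Y)\}.
\]
The coefficients lie in $[-1,1]$, so there are at most $(6Y(T+1)+1)^{T+1}$ choices of $h'$.
\end{proof}

\section{Reformulations of particular problems}
\label{sec:apps}

\subsection{Covering problems}

A \emph{$k$-covering system} consists of inequalities $\sum_{i\in V}x_i\ge1$, where $V$ runs over a family of distinct $k$-element subsets of $\{1,\dots,n\}$. The case $k=2$ is vertex cover, which becomes a set packing problem after complementing the variables. For these systems, the bounds of Section~\ref{sec:size} nearly meet.

\begin{theorem}
\label{thm:cover}
Fix $k\ge2$ and $0<\epsilon<1$, let $n$ be large, and let $n\le m\le n^{k-\epsilon}$. Let $T_{\rm bin}$ be the least $T$ such that every $k$-covering system with $n$ variables and $m$ constraints has a binary penalty with at most $T$ terms. Define $T_{\rm box}$ likewise for box penalties, and $T_{\rm box}(\beta)$ for box penalties with $\bar y(h)\le2^\beta$.
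\begin{enumerate}
\item[(i)] $T_{\rm bin}=\Theta(m)$, and the upper bound is attained with $\bar y(h)=O(nm)$.
\item[(ii)] $T_{\rm box}=\Omega(\tau)$ and $T_{\rm box}=O(\tau\log n)$, where $\tau=n+\sqrt{m\log n}$.
\item[(iii)] There is a constant $C=C(k)$ such that, for all $\beta\ge C\log^2n$,
\[
T_{\rm box}(\beta)=\Omega\Bigl(\tau+\frac{m\log n}{\beta}\Bigr),\qquad
T_{\rm box}(\beta)=O\Bigl(\tau\log n+\frac{m\log^3n}{\beta}\Bigr).
\]
\item[(iv)] Let $k\ge3$, and allow any number of constraints. In the worst case, the least number of variables is $\Omega(n^{k/3})$ and $O(n^{k/3}\log n)$ for box penalties, and $\Omega(n^{k/2}/\sqrt{\log n})$ for binary penalties.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bounds. For (i), add up the expressions $(\sum_{i\in V}x_i-1-\sum_{l=1}^{k-1}s_{Vl})^2$. The sum is integer valued on binary points, and the absolute values of its coefficients add up to $O(m)$. After scaling, $\bar y(h)=O(nm)$. For (ii) and (iii), use Theorem~\ref{thm:sqrt}, where now $\mu=O(1)$ and $\rho=\Theta(\log n)$. In (iii), choose $C$ with $\mu\rho^2\le C\log^2n$, and take
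\[
\alpha=\min\bigl\{\lfloor\beta/(C\log^2n)\rfloor,\ \lceil\sqrt{m/\rho}\,\rceil\bigr\}.
\]
For (iv), use Theorem~\ref{thm:cube}.

For the lower bounds, note that the binary point whose zeros form a $k$-set $V$ is infeasible if and only if $V$ belongs to the system. Distinct systems therefore have distinct feasible sets, and all contain the vector of ones. The systems with $m$ constraints give a family $\cF$ with
\[
\log|\cF|\ge m\log\Bigl(\tbinom nk/m\Bigr)=\Omega(m\log n).
\]
Since $m\ge n$, some such system involves every variable. Its feasible set depends on every variable, because a point with only $k-1$ zeros is feasible. Any penalty for it has at least $n/2$ terms.

Let $T$ be any of the three worst-case quantities. Then $T\ge n/2$, and $T=n^{O(1)}$ by the upper bounds. After deleting auxiliary variables that occur in no term, we may take $N=n+2T\le4T$. The three parts of Theorem~\ref{thm:count} now give
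\[
m\log n=O(T_{\rm bin}\log n),\qquad m\log n=O(T_{\rm box}^2),\qquad m\log n=O(\beta\,T_{\rm box}(\beta)).
\]
Together with $T_{\rm box}(\beta)\ge T_{\rm box}\ge n/2$, this proves (i)--(iii).

For (iv), take all $k$-covering systems, so that $\log|\cF|=\binom nk$, and use $T\le(N+1)^2$. Theorem~\ref{thm:count} gives $n^k=O(N^3)$ for box penalties, and $n^k=O(N^2\log N)$ for binary ones.
\end{proof}

\subsection{Mixed-integer linear formulations}

The two laws also hold for linear formulations. A \emph{mixed-binary formulation} of $F$ is a finite linear system with real data, in $x$ and further binary and continuous variables, whose solutions project onto $F$.

\begin{corollary}
\label{cor:milp}
The set in Theorem~\ref{thm:sqrt} has a mixed-binary formulation with $O(\mu\rho(n+\sqrt{m\rho}))$ variables, rows and nonzero coefficients. The set in Theorem~\ref{thm:cube} has one with $O(n^{k/3}\log n)$ variables and rows. In the worst case, the systems of Theorem~\ref{thm:cover}(ii) need $\Omega(n+\sqrt{m\log n})$ variables plus nonzero coefficients, and those of Theorem~\ref{thm:cover}(iv) need $\Omega(n^{k/3})$ variables plus rows.
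\end{corollary}

\begin{proof}
Declare the bits in~\eqref{eq:summands} binary. Replace each square by a linear equation, and replace $(1-\xi)\hat v+\xi v'$ by $\hat v\le\xi$ and $v'\le1-\xi$. This gives the upper bounds.

Conversely, take any formulation, and turn its inequalities into equations with nonnegative slack variables. When counting nonzero coefficients, also split each equation into equations with at most three variables, using partial sums. Fix one solution for each $x\in F$. Restrict each continuous variable to a bounded interval containing these finitely many values, keeping the slacks nonnegative, and rescale it to $[0,1]$. The sum of the squared residuals and of $\xi(1-\xi)$ over the binary variables is a box penalty. The lower bounds follow from Theorem~\ref{thm:cover}.
\end{proof}

\subsection{Polynomial objectives}

So far the objective has been left untouched. If it is a polynomial of fixed degree with small integer coefficients, as in Max-Cut or Max-$k$-SAT, it can be compressed as well.

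\begin{corollary}
\label{cor:quad}
Fix $k$. Let $p$ be a multilinear polynomial of degree at most $k$, with $m\ge1$ terms and integer coefficients of absolute value $n^{O(1)}$. One can construct in polynomial time a quadratic $g(x,s)$, with $O((n+\sqrt{m\log n})\log n)$ variables and terms, such that
\[
p(x)=\min\{g(x,s):\ s\in[0,1]^{N-n}\}\qquad\text{for all }x\in\{0,1\}^n,
\]
and the minimizers of $g$ over $[0,1]^N$ project onto the minimizers of $p$ over $\{0,1\}^n$. For $k\ge3$, one can instead require $O(n^{k/3}\log n)$ variables, with no bound on the number of terms.
\end{corollary}

\begin{proof}
Apply the identity $-x_1\cdots x_r=-1+\sum_{l=1}^rx_1\cdots x_{l-1}(1-x_l)$ to the negative terms. On the cube, this writes $p$ as a constant $c_0$ plus a positive integer combination of at most $km$ products of $k$ literals, possibly repeated. Split this combination into functions $g_1,\dots,g_K$, either by Lemma~\ref{lem:route} with $\alpha$ as at the end of the proof of Theorem~\ref{thm:sqrt}, or by Lemma~\ref{lem:dense}. Let $h$ be the penalty for $\Gamma$ from Proposition~\ref{prop:merge}, with $\lambda=O(\log n)$ so large that $p-c_0<2^\lambda$ on the cube. Put
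\[
g=c_0+\sum_c[z_c]+yh,\qquad y>2^\lambda\bar y(h),
\]
and count $z$ among the auxiliary variables. The function $\sum_c[z_c]$ is nonnegative and $2^\lambda$-Lipschitz on the box, and equals $p(x)-c_0$ on $\Gamma$. Lemma~\ref{lem:exact} gives the statement about minimizers.

Now fix a binary $x$. The value $p(x)$ is attained at a zero of $h$. For arbitrary values of the auxiliary variables, let $(x',z')$ be a point of $\Gamma$ nearest to $(x,z)$. If $x'=x$, the Lipschitz bound gives $g\ge p(x)$. Otherwise the distance is at least one, and $g\ge c_0+2^\lambda>p(x)$.
\end{proof}

The bound $O(n^{k/3}\log n)$ does not conflict with the $\Omega(n^{k/2})$ lower bound of~\cite{abcg}, which concerns binary auxiliary variables and arbitrary real coefficients.

\section{Final Remarks}
\label{sec:final}

The choice between an Ising solver and a box-constrained solver changes the worst-case size of a Lagrangian reformulation by a polynomial factor. For the covering systems of Theorem~\ref{thm:cover}, a binary penalty needs a number of terms proportional to $m$, whereas a box penalty needs only about $n+\sqrt m$.

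These are results about size. They do not shorten the total bit length of a formulation, and we make no claim that the smaller problems are faster to solve. Theorem~\ref{thm:cover}(iii) quantifies the precision involved: a solver limited to $\beta$-bit multipliers saves at most a factor of order $\beta$ in the worst case. Bounded connectivity also does not by itself give an embedding into a prescribed hardware graph. Finally, our lower bounds come from counting and do not exhibit explicit hard systems.

One case remains open, namely the number of variables when connectivity is unrestricted and $m$ is far from both $n^2$ and $n^k$. For fixed $k\ge4$, and up to logarithmic factors, our results place the worst case for box penalties between $n+m^{1/3}$ and $n+\min\{m^{1/2},n^{k/3}\}$. For binary penalties, they place it between $n+m^{1/2}$ and $n+m$. In particular, we do not know whether a fully connected Ising solver can handle $m$ arbitrary covering constraints with $m^{1-\epsilon}\poly(n)$ variables for some $\epsilon>0$.

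\end{document}
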